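# How Important Is Sampling in Training GCNs? A Tight Memory–Work Trade-off for Deterministic Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced training of graph convolutional networks (GCNs) uses two resources: freshly sampled neighbors and tables of historical embeddings. We ask how far the second can replace the first. The underlying task is to keep the error of every neighborhood aggregation proportional to the size of the updates. On a $d$-regular graph, sampling does this with one table and $\Theta(\sqrt d)$ messages per node per step. We prove that the best deterministic linear scheme with $m$ tables uses $d^{2^m/(2^{m+1}-1)}$ messages, up to a factor polynomial in $m$. Hence $(1+o(1))\log_2\log_2 d$ tables are necessary and sufficient to match sampling. The upper bound holds on every graph of average degree $d$. It gives a deterministic training algorithm for GCNs of any fixed depth that keeps the $\mathcal O(1/T)$ rate of full-batch gradient descent and sends $\Omega(\sqrt d)$ times fewer messages.

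## 1 Introduction

A full-batch training step of a GCN sends a message along every edge, in every layer, in both the forward and the backward pass. Neighbor sampling [8] reduces this cost, but the sampling noise passes through nonlinear activations and biases the gradient.

Cong, Ramezani and Mahdavi [4] analyzed the resulting residual error and proposed to remove it by sampling only the *changes* of the embeddings. Their method SGCN+ computes an exact snapshot every $K$ steps and adds sampled increments to a table in between. SGCN++ does the same in the backward pass.

Randomness appears essential here, because the sampling errors of successive increments must cancel. For black-box finite sums, deterministic algorithms are indeed provably slower than randomized ones [16]. In a GCN, however, all neighborhood sums are taken by one known linear operator. This suggests a question: *how much does sampling contribute to variance reduction, and can more tables replace it?*

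We determine the trade-off. At constant accuracy, the optimal number of messages per node per step on a $d$-regular graph has the following order.

| Number of tables | $1$ | $2$ | $3$ | $\lceil\log_2\log_2 d\rceil$ |
|---|---|---|---|---|
| With sampling | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| Deterministic | $d^{2/3}$ | $d^{4/7}$ | $d^{8/15}$ | $d^{1/2}$ |

**Contributions.**

- We show that the SGCN+ recursion is optimal for inputs that do not depend on its samples (Theorem 1). The backward pass of SGCN++ violates this condition. A two-node example shows that the dependence on $K$ stated in [4, Theorem 3] fails (Proposition 1).
- We give a deterministic scheme, DGCN+, that attains the second row of the table on every graph (Theorem 2).
- We prove a matching lower bound for every number of tables and every regular graph (Theorem 3). This is our main result.
- We apply the scheme in both passes. The resulting algorithm, DGCN++, converges at rate $\mathcal O(1/T)$ with no residual error, restarts or randomness (Theorem 4).

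**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats sampling. Sections 5 and 6 treat the deterministic schemes, and Section 7 concludes. All proofs are in the appendix. We report no experiments.

## 2 Related works

**Historical embeddings.** VRGCN [3], GNNAutoScale [7], LMC [13] and the methods of [4] keep a constant number of vectors per node and layer. We know of no earlier lower bound that relates this number to the number of messages. Replacing the graph by one spectral sparsifier [10] needs no tables, but it changes the objective.

**Variance reduction and composite optimization.** The recursion in [4] is of SARAH/SPIDER type [6, 11]. Sampling differences also gives square-root savings in matrix games [2]. For a single aggregation over $N$ nodes with $d$ neighbors each, the randomized MSVR method [9] finds an $\epsilon$-stationary point with $\mathcal O(N\sqrt d\,\epsilon^{-2})$ samples. Theorem 4 obtains this message count deterministically and at any fixed depth. Under stronger smoothness, multilevel Monte Carlo needs $\mathcal O(\epsilon^{-4})$ samples and no tables [12], which is preferable on very large graphs at moderate accuracy.

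**Techniques.** Our upper bound combines spectral sparsification [1] with multiple time stepping [15]. Its doubly exponential schedule follows the nested variance reduction of Zhou, Xu and Gu [17], which keeps $\mathcal O(\log\log n)$ reference points for a sum of $n$ terms. With random samples, SPIDER shows that this nesting can be avoided. Theorem 3 shows that deterministic schemes cannot avoid it. The proof uses the classical relation between state dimension and Hankel rank [5], and an approximate form of the slice-rank bound for diagonal tensors [14].

## 3 Problem formulation

Let $\mathbf A\in\{0,1\}^{N\times N}$ be a symmetric adjacency matrix, with self-loops allowed. An *edge* is an ordered pair $(i,j)$ with $A_{ij}=1$. The degrees are $d_i\ge1$ and their average is $d$. As in [4], the Laplacian $\mathbf L$ has entries $A_{ij}/\sqrt{d_id_j}$, so $\|\mathbf L\|_2=1$. An $L$-layer GCN with weights $\boldsymbol\theta=\{\mathbf W^{(\ell)}\}$ has the objective

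$$
\mathcal L(\boldsymbol\theta)=\frac1N\sum_{i=1}^N\mathrm{Loss}(\mathbf h_i^{(L)},y_i),\qquad
\mathbf H^{(\ell)}=\sigma(\mathbf L\mathbf H^{(\ell-1)}\mathbf W^{(\ell)}),\qquad \mathbf H^{(0)}=\mathbf X .
$$

During training, each layer multiplies $\mathbf L$ by a slowly changing matrix. Working column by column, it receives $\mathbf u_1,\mathbf u_2,\ldots\in\mathbb R^N$ and must return $\mathbf z_t\approx\mathbf L\mathbf u_t$.

**Definition 1 (Tracker).** Each node $j$ holds a sender state $\mathbf p_j$ and a receiver state $\mathbf q_j$. These are real vectors of fixed dimensions, initially zero. Step $t$ has three parts.

1. For each edge $(i,j)$ in a set $\mathcal M_t$, node $i$ receives the message $(\mathbf p_j,u_t(j))$.
2. Node $i$ computes $z_t(i)$ and a new $\mathbf q_i$ as linear functions of $\mathbf q_i$ and its messages.
3. Node $j$ computes a new $\mathbf p_j$ as a linear function of $\mathbf p_j$ and $u_t(j)$.

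The sets $\mathcal M_t$ and all coefficients may depend on the graph, the node and $t$, but not on the inputs. In a *randomized* tracker they are random.

A tracker uses *$m$ tables* if $\sum_j(\dim\mathbf p_j+\dim\mathbf q_j)\le mN$. It has *work* $s>0$ if $\limsup_T\frac1{NT}\sum_{t\le T}\mathbb E|\mathcal M_t|\le s$. It is *$\gamma$-accurate* if, for every input sequence and every $T$,

$$
\mathbb E\sum_{t=1}^T\|\mathbf z_t-\mathbf L\mathbf u_t\|^2\le\gamma^2\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|^2. \tag{1}
$$

Stale embeddings, control variates, moving averages and the recursion of [4] all fit Definition 1. Inequality (1) is the estimate on which analyses of recursive variance reduction rest: the error vanishes as the updates do.

## 4 A tight analysis of sampling-based variance reduction

Between snapshots, SGCN+ computes $\mathbf z_t=\mathbf z_{t-1}+\widetilde{\mathbf L}_t(\mathbf u_t-\mathbf u_{t-1})$ with a fresh sampled Laplacian $\widetilde{\mathbf L}_t$. The upper bound below is the standard analysis of this recursion.

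**Theorem 1 (Work with sampling).** *Let the graph be $d$-regular and let $d^{-1/2}\le\gamma\le1/2$. The SGCN+ recursion gives a $\gamma$-accurate randomized tracker with one table and work $5\sqrt d/\gamma$. Every $\gamma$-accurate randomized tracker has work at least $\sqrt d/(6\gamma)$, whatever its memory.*

This guarantee is for inputs fixed before the samples are drawn. In SGCN++, the backward input at step $t$ is computed from $\widetilde{\mathbf L}_t$ and then multiplied by $\widetilde{\mathbf L}_t^\top$. Theorem 3 of [4] treats this product as unbiased and concludes that $\sum_{t\le T}\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|^2=\mathcal O(\sqrt K)$.

**Proposition 1 (Drift from a reused sample).** *There are a one-layer GCN on two nodes and a bounded unbiased sampler with the following property. For every snapshot gap $K$, learning rate $\eta\le2$ and staleness factors $\alpha,\beta>1$, SGCN++ satisfies $\sum_{t\le K}\|\nabla\mathcal L(\boldsymbol\theta_t)\|^2\ge K/64$.*

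The example does not contradict an $\mathcal O(1/T)$ rate for fixed $K$, and an independent backward sample removes its drift. It does show the value of a guarantee that holds for all inputs at once.

## 5 DGCN+: Zeroth-order variance reduction without sampling

*Can one fixed schedule of messages satisfy (1) for every input?* Take increasingly sparse approximations $\mathbf P_0=\mathbf L,\mathbf P_1,\ldots,\mathbf P_m$ and write

$$
\mathbf L=\mathbf P_m+\sum_{r=0}^{m-1}(\mathbf P_r-\mathbf P_{r+1}).
$$

A difference with many edges has a small norm, so its product with the input can be refreshed rarely.

> **Algorithm 1 (DGCN+).** Given $\mathbf P_0,\ldots,\mathbf P_m$ and periods $K_0,\ldots,K_{m-1}$, at step $t$:
>
> 1. For each $r<m$ such that $K_r$ divides $t-1$, set $\mathbf q^{(r)}\leftarrow(\mathbf P_r-\mathbf P_{r+1})\mathbf u_t$.
> 2. Output $\mathbf z_t=\mathbf P_m\mathbf u_t+\sum_{r<m}\mathbf q^{(r)}$.

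For an integer $m\ge0$, define

$$
s_m=\gamma^{-2}(\gamma^2d)^{2^m/(2^{m+1}-1)}=\frac{\sqrt d}{\gamma}\,(\gamma^2d)^{1/(2^{m+2}-2)} .
$$

**Theorem 2 (Work of DGCN+).** *For every graph of average degree $d$, every $\gamma\ge d^{-1/2}$ and every $m$, there are matrices and periods that make Algorithm 1 a $\gamma$-accurate tracker with $m$ tables. It sends at most $3dN+193s_mNT$ messages in $T$ steps.*

The matrices are computed once, in deterministic polynomial time, without reference to features or labels. The next theorem shows that no other deterministic tracker has a better exponent.

**Theorem 3 (Work without sampling).** *There is an absolute constant $C$ with the following property. On every $d$-regular graph and for $d^{-1/2}\le\gamma\le1/2$, every $\gamma$-accurate deterministic tracker with $m$ tables has work at least*

$$
\frac{s_m}{C(m+1)^{10}} .
$$

The idea of the proof is as follows, for constant $\gamma$. A change made $w$ steps ago has crossed only about $sw$ edges per node. Bounded memory forces its remaining error to be about $1/w$, which takes about $w^2$ edges per node. So the response to the change must move to new edges at the ages $1,s^{1/2},s^{3/4},\ldots$, until all $d$ neighbors have been heard. Each move costs one table.

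**Corollary 1.** *Fix $\gamma\le1/2$ and $c\ge273$. On $d$-regular graphs, the least number of tables with which a $\gamma$-accurate deterministic tracker achieves work $c\sqrt d/\gamma$ is $(1+o(1))\log_2\log_2d$ as $d\to\infty$.*

Indeed, $m\ge\log_2\log_2d$ gives $s_m\le\sqrt{2d}/\gamma$. Conversely, Theorem 3 forces $2^{m+2}\log(cC(m+1)^{10})\ge\log(\gamma^2d)$.

**Remark 1.** Theorem 3 also covers differentiable nonlinear updates, because their linearization along the zero input is a tracker that satisfies (1). It does not cover input-dependent schedules or the forwarding of received messages. Some restriction on forwarding is needed, since on a clique one node could compute the mean and broadcast it.

## 6 DGCN++: Doubly variance reduction without sampling

*Does the deterministic guarantee survive the coupling between layers and passes?* We use the smoothness conditions of [4]. Write $|\mathbf M|=\|\mathbf M\|_{\mathrm F}/\sqrt N$.

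**Assumption 1.** The gradient of $\mathrm{Loss}(\cdot,y)$ has norm at most $C_{\rm loss}$ and is $L_{\rm loss}$-Lipschitz.

**Assumption 2.** We have $\sigma(0)=0$ and $|\sigma'|\le C_\sigma$, and $\sigma'$ is $L_\sigma$-Lipschitz.

**Assumption 3.** We have $|\mathbf X|\le B_X$. The weights are constrained to $\Theta=\{\boldsymbol\theta:\|\mathbf W^{(\ell)}\|_2\le B_W\text{ for all }\ell\}$.

Let $\mathbf D^{(L+1)}$ have rows $\nabla\mathrm{Loss}(\mathbf h_i^{(L)},y_i)$. The exact gradient $\{\mathbf G^{(\ell)}\}$ is computed by

$$
\begin{aligned}
&\mathbf U^{(\ell)}=\mathbf H^{(\ell-1)}\mathbf W^{(\ell)},&&\mathbf Z^{(\ell)}=\mathbf L\mathbf U^{(\ell)},&&\mathbf H^{(\ell)}=\sigma(\mathbf Z^{(\ell)}),\\
&\mathbf V^{(\ell)}=\mathbf D^{(\ell+1)}\circ\sigma'(\mathbf Z^{(\ell)}),&&\mathbf Y^{(\ell)}=\mathbf L\mathbf V^{(\ell)},&&\mathbf D^{(\ell)}=\mathbf Y^{(\ell)}\mathbf W^{(\ell)\top},\\
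&\mathbf G^{(\ell)}=\mathbf H^{(\ell-1)\top}\mathbf Y^{(\ell)}/N .
\end{aligned}\tag{2}
$$

Put $\mu=\max\{1,C_\sigma B_W\}^L$ and $B_H=\mu B_X$, so that $|\mathbf H^{(\ell)}|\le B_H$.

> **Algorithm 2 (DGCN++).** Attach a copy of Algorithm 1 with $\gamma=1/(8L)$ to each of the $2L$ products with $\mathbf L$ in (2). Starting from $\boldsymbol\theta_1\in\Theta$, at step $t$:
>
> 1. Evaluate (2) at $\boldsymbol\theta_t$, using the trackers in place of $\mathbf L$ and projecting each embedding matrix onto the ball $|\mathbf H|\le B_H$. Call the resulting gradient $\widetilde{\mathbf G}_t$.
> 2. Set $\boldsymbol\theta_{t+1}=\Pi_\Theta(\boldsymbol\theta_t-\eta\widetilde{\mathbf G}_t)$.

Let $L_{\mathrm F}$ be the smoothness constant given by the layerwise estimates in Appendix D.1. It depends only on $L$, the constants in the assumptions and $d_{\max}/d_{\min}$. Let $\boldsymbol\theta^\star$ minimize $\mathcal L$ on $\Theta$. We measure stationarity by $\mathcal G(\boldsymbol\theta)=(\boldsymbol\theta-\Pi_\Theta(\boldsymbol\theta-\eta\nabla\mathcal L(\boldsymbol\theta)))/\eta$, which is the gradient when the projection is inactive.

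**Theorem 4 (Convergence of DGCN++).** *Under Assumptions 1–3, let $d\ge64L^2$ and $\eta=1/(2L_{\mathrm F})$. Then for every $m$ and $T$,*

$$
\frac1T\sum_{t=1}^T\|\mathcal G(\boldsymbol\theta_t)\|_{\mathrm F}^2\le\frac{5L_{\mathrm F}\,(\mathcal L(\boldsymbol\theta_1)-\mathcal L(\boldsymbol\theta^\star))}{T}.
$$

*The algorithm stores $2Lm$ matrices between steps. It sends $\mathcal O(LdN+Ls_mNT)$ messages, each one row of a matrix. For $m=\lceil\log_2\log_2d\rceil$ this is $\mathcal O(LdN+L^2\sqrt d\,NT)$.*

Full-batch gradient descent has the same guarantee up to a constant and sends $\Theta(LdNT)$ messages. The saving concerns aggregation only, since both methods apply the weight matrices at every node in every step.

## 7 Conclusion

For the tracking task behind variance-reduced GCN training, sampling saves a polynomial factor in messages at any fixed memory. About $\log_2\log_2d$ tables remove this advantage, and asymptotically fewer do not. Our lower bounds concern guarantee (1). Whether the same trade-off constrains every deterministic training algorithm remains open.

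## Appendix A. Proofs of Theorem 1 and Proposition 1

### A.1 Proof of Theorem 1

*Upper bound.* Let each row of $\widetilde{\mathbf L}_t$ average $k=\lceil\sqrt d/\gamma\rceil$ independent uniform neighbors. Since $\mathbf L$ is doubly stochastic, $\mathbb E\|(\widetilde{\mathbf L}_t-\mathbf L)\mathbf x\|^2\le\|\mathbf x\|^2/k$. Take a snapshot at step 1 and every $K=\lceil\gamma^2k\rceil$ steps thereafter.

The errors of the increments are independent and centered, and each affects at most $K-1\le\gamma^2k$ outputs. This gives (1). It suffices to store the single table $\mathbf z_t-\widetilde{\mathbf L}_{t+1}\mathbf u_t$. The work is at most $d/K+2k\le5\sqrt d/\gamma$.

*Lower bound.* Let $w=\lceil3\gamma\sqrt d\rceil\le4\gamma\sqrt d$. Fix $c\ge1$ and let $S$ be the set of edges used in steps $c+1,\ldots,c+w$. Take $\mathbf u_t=\max\{t-c,0\}\,\mathbf x$, where $\mathbf x$ has independent uniform signs. Up to time $c+w$, the output at node $i$ does not depend on $x_j$ unless $(i,j)\in S$. Averaging (1) over $\mathbf x$ gives

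$$
\frac{w^3}{3}\cdot\frac{dN-\mathbb E|S|}{d^2}\le\gamma^2wN .
$$

Hence $\mathbb E|S|\ge2dN/3$ for every $c$, and the work is at least $2d/(3w)\ge\sqrt d/(6\gamma)$. ∎

### A.2 Proof of Proposition 1

Let $N=2$ and let all entries of $\mathbf L$ be $1/2$. Let $\widetilde{\mathbf L}_t$ be a uniformly random permutation matrix, and put both nodes in every mini-batch. Take $\mathbf X=(1,0)^\top$, the identity activation, and a scalar weight with $w_1=1$. The loss is $h^2/2$, continued linearly outside $[-1,1]$. Then $\mathcal L'(w)=w/4$ on $[0,1]$.

The regular steps of SGCN++ are

$$
\widetilde{\mathbf Z}_t-\widetilde{\mathbf Z}_{t-1}=\widetilde{\mathbf L}_t\mathbf X(w_t-w_{t-1}),\qquad
\widetilde G_t-\widetilde G_{t-1}=\tfrac12(\widetilde{\mathbf L}_t\mathbf X)^\top(\widetilde{\mathbf Z}_t-\widetilde{\mathbf Z}_{t-1})=\tfrac12(w_t-w_{t-1}).
$$

Since $\widetilde G_1=1/4$, we have $\widetilde G_t=(w_t-1/2)/2$. For $\eta\le2$ the weight is therefore nonincreasing and stays in $[1/2,1]$. Thus $\mathcal L'(w_t)\ge1/8$ until the next snapshot.

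It remains to check that the norm tests of [4] do not trigger an early snapshot. The entries of $\widetilde{\mathbf Z}_t$ start at $1/2$ and decrease by at most $1/2$ in total. The entries of the backward table start at $1/4$. Their increments $\frac12\widetilde{\mathbf L}_t^\top(\widetilde{\mathbf Z}_tw_t-\widetilde{\mathbf Z}_{t-1}w_{t-1})$ are nonpositive, with total mass $(1-w_t^2)/2\le3/8$. So neither table ever exceeds its initial norm. ∎

## Appendix B. Proof of Theorem 2

### B.1 Supporting lemma

We use the theorem of Batson, Spielman and Srivastava [1, Theorem 1.1], with rescaled weights. Let $c>1$ and $\delta=2\sqrt c/(c+1)$. Every graph on $n$ vertices has a reweighted subgraph with at most $\lceil c(n-1)\rceil$ edges that preserves the form $\sum_{\{v,v'\}}(x_v-x_{v'})^2$, summed over its edges, within a factor $1\pm\delta$. The subgraph can be found in deterministic polynomial time.

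**Lemma 1.** *For every $k>0$ there is a matrix $\mathbf P$, supported on at most $kN$ edges, with $\|\mathbf P-\mathbf L\|_2\le3/\sqrt k$.*

*Proof.* For $k\le9$ take $\mathbf P=0$. Otherwise apply the theorem with $c=k/2$ to the bipartite double cover, which has $2N$ vertices. We obtain weights $\widehat A_{ij}$ on at most $kN$ edges and $\delta\le3/\sqrt k$ such that

$$
\Big|\sum_{ij}(\widehat A_{ij}-A_{ij})(y_i\pm x_j)^2\Big|\le\delta\sum_{ij}A_{ij}(y_i\pm x_j)^2
$$

for both signs. Subtracting the two forms gives

$$
2|\mathbf y^\top(\widehat{\mathbf A}-\mathbf A)\mathbf x|\le\delta\sum_id_i(y_i^2+x_i^2).
$$

Set $P_{ij}=\widehat A_{ij}/\sqrt{d_id_j}$. ∎

### B.2 Remaining steps toward Theorem 2

Let $\rho=\gamma^2s_m\ge1$ and define

$$
k_r=\gamma^{-2}16^{-r}\rho^{\,2-2^{r-m}}\quad(0\le r\le m),\qquad
K_r=\Big\lceil\frac{\gamma\sqrt{k_{r+1}}}{12\cdot2^r}\Big\rceil\quad(0\le r<m).
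$$

Then $k_0=d$, $k_{r+1}\le k_r/16$ and $k_m\le s_m$. For $r\ge1$ take $\mathbf P_r$ from Lemma 1 with $k=k_r$. The matrix $\mathbf Q_r=\mathbf P_r-\mathbf P_{r+1}$ has at most $2k_rN$ nonzero entries and norm at most $6/\sqrt{k_{r+1}}$.

*Accuracy.* Let $\tau_r(t)\le t$ be the last refresh time of table $r$. Then

$$
\mathbf z_t-\mathbf L\mathbf u_t=\sum_{r<m}\mathbf Q_r(\mathbf u_{\tau_r(t)}-\mathbf u_t).
$$

The difference $\mathbf u_t-\mathbf u_{\tau_r(t)}$ is a sum of at most $K_r-1$ increments, and each increment occurs for at most $K_r-1$ values of $t$. By Cauchy–Schwarz,

$$
\sum_t\|\mathbf u_t-\mathbf u_{\tau_r(t)}\|^2\le(K_r-1)^2\sum_{t\ge2}\|\mathbf u_t-\mathbf u_{t-1}\|^2 .
$$

Since $\sum_r(K_r-1)\|\mathbf Q_r\|_2\le\sum_r\gamma2^{-r-1}\le\gamma$, the triangle inequality gives (1).

*Messages.* Table $r$ is refreshed at most $1+T/K_r$ times. The first refreshes cost at most $\sum_r2k_rN\le3dN$ messages. Since $k_r/(\gamma\sqrt{k_{r+1}})=4^{1-r}s_m$, the remaining cost per node and step is at most

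$$
k_m+\sum_{r<m}\frac{2k_r}{K_r}\le s_m+\sum_{r\ge0}96\cdot2^{-r}s_m=193s_m. \qquad∎
$$

## Appendix C. Proof of Theorem 3

Fix a deterministic $\gamma$-accurate tracker with $m$ tables and work $s$. Put $n=m+1$.

### C.1 Step responses

For $2\le\tau\le t$, let $\mathbf R(t,\tau)\mathbf x$ be the output at time $t$ when the input is $0$ before time $\tau$ and $\mathbf x$ from then on. Put $\mathbf E(t,\tau)=\mathbf R(t,\tau)-\mathbf L$. We use two facts.

- **(F1)** The matrix $\mathbf R(t,\tau)$ is supported on the edges used in steps $\tau,\ldots,t$.
- **(F2)** Every finite section of the block lower-triangular matrix $[\mathbf E(t,\tau)]$ has operator norm at most $\gamma$.

Fact (F1) follows from Definition 1. Fact (F2) is (1) for inputs with $\mathbf u_1=0$, because the block matrix maps increments to errors.

**Lemma 2.** *For every $T$, $\ \sum_{2\le\tau<t\le T}(t-\tau)\|\mathbf E(t,\tau)\|_{\mathrm F}^2\le TnN\gamma^2$.*

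*Proof.* Fix $c$ and consider the submatrix with $\tau\le c<t\le T$. It describes inputs that are constant from time $c$ on. Their later errors are linear functions of $\mathbf u_c$ and the states after step $c$. The submatrix therefore has rank at most $nN$. By (F2), its squared Frobenius norm is at most $nN\gamma^2$. Summing over $c$ counts the pair $(t,\tau)$ exactly $t-\tau$ times. ∎

### C.2 Random test times

Set $J=4n(n+1)^2$, $\kappa=40\sqrt n\,J$ and $\rho=\max\{1,\gamma^2s\}$. Define the nondecreasing scales

$$
w_0=1,\qquad w_g=\lceil\kappa^2\rho^{1-2^{-g}}\rceil\quad(1\le g\le n).
$$

For $0\le g\le m$ they satisfy

$$
w_g\le2\kappa^2\rho^{1-2^{-g}},\qquad \gamma^2sw_g\le2w_{g+1}^2/\kappa^2. \tag{3}
$$

Choose $T\ge2w_n$ so large that $\sum_{t\le3T}|\mathcal M_t|\le4sNT$. Draw $c$ uniformly from $\{T+1,\ldots,2T\}$. For $1\le g\le n$, draw $\xi_g$ and $\zeta_g$ uniformly from $\{w_g+1,\ldots,2w_g\}$. All draws are independent. Define

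$$
t_0=\tau_0=c+1,\qquad t_g=c+\xi_g,\qquad\tau_g=c+1-\zeta_g .
$$

Then $2\le\tau_b\le c+1\le t_a\le3T$ for all $a,b$. Let $S_g$ be the set of edges used in steps $c+1-2w_g,\ldots,c+2w_g$. Each step lies in this window with probability at most $4w_g/T$, so

$$
\mathbb E|S_g|\le16sw_gN. \tag{4}
$$

Suppose $h=\max\{a,b\}\ge1$. Then $t_a-\tau_b\ge w_h$, and each value of the pair $(t_a,\tau_b)$ has probability at most $1/(Tw_h)$. Lemma 2 with horizon $3T$ gives

$$
\mathbb E\|\mathbf E(t_a,\tau_b)\|_{\mathrm F}^2\le3nN\gamma^2/w_h^2. \tag{5}
$$

### C.3 Supporting lemma

For nodes $i,j$, define the $n\times n$ matrix $\Gamma_{ij}$, indexed by $0\le a,b\le m$, by

$$
\Gamma_{ij}[a,b]=R_{ij}(t_a,\tau_b)-R_{ij}(t_a,\tau_{b+1})-R_{ij}(t_{a+1},\tau_b)+R_{ij}(t_{a+1},\tau_{b+1}).
$$

**Lemma 3.** *There are orthogonal projections $\Phi_i,\Psi_j$ on $\mathbb R^n$ such that, for all $i,j$,*

$$
\Phi_i\Gamma_{ij}\Psi_j=0,\qquad\operatorname{tr}\Phi_i\ge n-\dim\mathbf q_i,\qquad\operatorname{tr}\Psi_j\ge n-\dim\mathbf p_j .
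$$

*Moreover, $\Phi_i$ depends only on $(c,\xi)$, and $\Psi_j$ depends only on $(c,\zeta)$.*

*Proof.* Apply at node $j$ a unit step at time $\tau_b$ minus a unit step at time $\tau_{b+1}$. This input vanishes after time $c$. Let $\mathbf p_j^b$ and $\mathbf q_i^{jb}$ be the resulting sender state of $j$ and receiver state of $i$ after step $c$. All other sender states are zero. Hence, for $t>c$,

$$
R_{ij}(t,\tau_b)-R_{ij}(t,\tau_{b+1})=\langle\mathbf o_i(t),\mathbf q_i^{jb}\rangle+\langle\mathbf o'_{ij}(t),\mathbf p_j^b\rangle .
$$

The coefficient vectors depend on $c$ but not on $b$, and $\mathbf o_i(t)$ does not depend on $j$.

Let $O_i$ have rows $\mathbf o_i(t_a)-\mathbf o_i(t_{a+1})$, and let $C_j$ have columns $\mathbf p_j^b$. Then $\Gamma_{ij}=O_iB_{ij}+B'_{ij}C_j$ for some matrices $B_{ij},B'_{ij}$. Take $\Phi_i$ to be the projection onto $\ker O_i^\top$ and $\Psi_j$ the projection onto $\ker C_j$. ∎

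### C.4 Remaining steps toward Theorem 3

For $0\le g\le m$ and $0\le a,b\le n$, define $\mathbf y^{ga},\mathbf x^{gb}\in[-2,2]^N$ by

$$
y_i^{ga}=\Phi_i[g,a]-\Phi_i[g,a-1],\qquad x_j^{gb}=\Psi_j[b,g]-\Psi_j[b-1,g].
$$

Here an entry with index $-1$ or $n$ is zero. Sum the identity $(\Phi_i\Gamma_{ij}\Psi_j)[g,g]=0$ over $(i,j)\in S_g$ and then over $g$. Summation by parts gives

$$
0=\sum_{g=0}^m\sum_{a,b=0}^n(\mathbf y^{ga})^\top\,\mathbf R(t_a,\tau_b)|_{S_g}\,\mathbf x^{gb}, \tag{6}
$$

where $|_{S_g}$ sets the entries outside $S_g$ to zero. Define the remainder $\mathbf F_{gab}$ by

$$
\mathbf R(t_a,\tau_b)|_{S_g}=\mathbf 1\{a\le g,\ b\le g\}\,\mathbf L+\mathbf F_{gab}.
$$

*Main term.* In the terms containing $\mathbf L$, the sums over $a$ and $b$ telescope. We have $yx\ge y+x-1$ on $[0,1]^2$, and $\mathbf L$ is doubly stochastic. These terms therefore contribute

$$
\sum_{ij}L_{ij}\sum_{g=0}^m\Phi_i[g,g]\,\Psi_j[g,g]\ \ge\ \sum_{ij}L_{ij}(n-\dim\mathbf q_i-\dim\mathbf p_j)\ \ge\ (n-m)N=N. \tag{7}
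$$

We bound the remainders according to $h=\max\{a,b\}$.

*Case $h=0$.* By (F1), $\mathbf F_{g00}=\mathbf E(c+1,c+1)$ for every $g$. Rows and columns of an orthogonal projection have norm at most 1. Thus $\sum_g\|\mathbf y^{g0}\|^2\le N$ and $\sum_g\|\mathbf x^{g0}\|^2\le N$. By (F2) and Cauchy–Schwarz, these terms together have absolute value at most $\gamma N$.

*Case $1\le h\le g$.* By (F1), $\mathbf F_{gab}=\mathbf E(t_a,\tau_b)$. Given $c$, the pair $(\mathbf y^{ga},t_a)$ is independent of $(\mathbf x^{gb},\tau_b)$ by Lemma 3. The conditional expectation of the term is therefore $\sum_{t,\tau}\bar{\mathbf y}_t^\top\mathbf E(t,\tau)\bar{\mathbf x}_\tau$, where

$$
\bar{\mathbf y}_t=\mathbb E[\mathbf y^{ga}\mathbf 1\{t_a=t\}\mid c],\qquad\bar{\mathbf x}_\tau=\mathbb E[\mathbf x^{gb}\mathbf 1\{\tau_b=\tau\}\mid c].
$$

Given $c$, the time $t_a$ is uniform on $w_a$ values, so $\sum_t\|\bar{\mathbf y}_t\|^2\le4N/w_a$. Likewise $\sum_\tau\|\bar{\mathbf x}_\tau\|^2\le4N/w_b$. By (F2), the expectation has absolute value at most $4\gamma N/\sqrt{w_aw_b}\le4N/\kappa$.

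*Case $h>g$.* Now $\mathbf F_{gab}=(\mathbf L+\mathbf E(t_a,\tau_b))|_{S_g}$. The term has absolute value at most

$$
4\Big(\frac{|S_g|}d+\sqrt{|S_g|}\,\|\mathbf E(t_a,\tau_b)\|_{\mathrm F}\Big).
$$

By Cauchy–Schwarz, (4), (5) and (3), its expected absolute value is at most

$$
4N\Big(\frac{16sw_g}d+\frac{\gamma\sqrt{48nsw_g}}{w_{g+1}}\Big)\le4N\Big(\frac{16sw_m}d+\frac{10\sqrt n}\kappa\Big).
$$

The right side also bounds each term of the previous case, and there are $J/4$ triples $(g,a,b)$ in all. Taking expectations in (6) and using (7), we obtain

$$
1\le\gamma+J\Big(\frac{16sw_m}d+\frac{10\sqrt n}\kappa\Big)\le\frac34+\frac{16Jsw_m}d .
$$

By (3), this gives $s\rho^{1-2^{-m}}\ge d/C_m$, where $C_m=128J\kappa^2=\mathcal O(n^{10})$.

If $\rho=1$, then $s\ge d/C_m\ge s_m/C_m$, because $\gamma^2d\ge1$. Otherwise $(\gamma^2s)^{2-2^{-m}}\ge\gamma^2d/C_m$, which again gives $s\ge s_m/C_m$. ∎

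## Appendix D. Proof of Theorem 4

### D.1 Layerwise estimates

The exact quantities satisfy $|\mathbf Y^{(\ell)}|\le B_Y:=\mu C_\sigma C_{\rm loss}$. Since $\sum_jL_{ij}\sqrt{d_j}=\sqrt{d_i}$, backward induction shows that row $i$ of $\mathbf D^{(\ell)}$ has norm at most $\mu C_{\rm loss}\sqrt{d_i/d_{\min}}$. Let $B_D$ be the largest of these bounds.

Consider one operation of (2) other than a product with $\mathbf L$. Compare its exact evaluation at $\boldsymbol\theta\in\Theta$ with an evaluation at $\boldsymbol\theta'\in\Theta$ on arbitrary primed inputs, where primed embeddings are projected onto $|\mathbf H|\le B_H$. Write $\delta\mathbf M=|\mathbf M'-\mathbf M|$, and use the plain Frobenius norm for $\mathbf G$ and $\boldsymbol\theta$. Then

$$
\begin{aligned}
\delta\mathbf U^{(\ell)}&\le B_W\,\delta\mathbf H^{(\ell-1)}+B_H\,\delta\boldsymbol\theta,&
\delta\mathbf H^{(\ell)}&\le C_\sigma\,\delta\mathbf Z^{(\ell)},\\
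\delta\mathbf V^{(\ell)}&\le C_\sigma\,\delta\mathbf D^{(\ell+1)}+B_DL_\sigma\,\delta\mathbf Z^{(\ell)},&
\delta\mathbf D^{(L+1)}&\le L_{\rm loss}\,\delta\mathbf H^{(L)},\\
\delta\mathbf G^{(\ell)}&\le B_Y\,\delta\mathbf H^{(\ell-1)}+B_H\,\delta\mathbf Y^{(\ell)},&
\delta\mathbf D^{(\ell)}&\le B_W\,\delta\mathbf Y^{(\ell)}+B_Y\,\delta\boldsymbol\theta .
\end{aligned}\tag{8}
$$

The bounds $B_D$ and $B_Y$ are applied only to exact quantities. For example,

$$
\mathbf V'-\mathbf V=(\mathbf D'-\mathbf D)\circ\sigma'(\mathbf Z')+\mathbf D\circ(\sigma'(\mathbf Z')-\sigma'(\mathbf Z)).
$$

Define numbers $\lambda(\mathbf M)$ by reading (8) as equalities with $\delta\boldsymbol\theta=1$, together with $\lambda(\mathbf H^{(0)})=0$, $\lambda(\mathbf Z^{(\ell)})=\lambda(\mathbf U^{(\ell)})$ and $\lambda(\mathbf Y^{(\ell)})=\lambda(\mathbf V^{(\ell)})$. Each exact $\mathbf M$ is then $\lambda(\mathbf M)$-Lipschitz on $\Theta$. So $\nabla\mathcal L$ is Lipschitz with constant $L_{\mathrm F}:=(\sum_\ell\lambda(\mathbf G^{(\ell)})^2)^{1/2}$.

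### D.2 Supporting lemma

**Lemma 4.** *For any sequence $\boldsymbol\theta_1,\ldots,\boldsymbol\theta_T\in\Theta$, step 1 of Algorithm 2 satisfies*

$$
\sum_{t=1}^T\|\widetilde{\mathbf G}_t-\nabla\mathcal L(\boldsymbol\theta_t)\|_{\mathrm F}^2\le\frac{L_{\mathrm F}^2}9\,v^2,\qquad v^2:=\sum_{t=2}^T\|\boldsymbol\theta_t-\boldsymbol\theta_{t-1}\|_{\mathrm F}^2 .
$$

*Proof.* Let $e(\mathbf M)$ be the $\ell_2$ norm over $t$ of the distance between the computed and exact values of $\mathbf M$. We claim that every quantity computed from the first $k$ trackers satisfies

$$
e(\mathbf M)\le\nu_k\lambda(\mathbf M)v,\qquad\nu_k=\tfrac12\big((1+2\gamma)^k-1\big).
$$

The operations in (8) preserve the claim, by (8) with $\delta\boldsymbol\theta=0$ and Minkowski's inequality.

Now consider the next tracker, with input $\mathbf U$ and output $\mathbf Z$. The backward trackers are handled in the same way. The increments of the computed input have $\ell_2$ norm at most $\lambda(\mathbf U)v+2e(\mathbf U)$. Inequality (1) holds for every input and $\|\mathbf L\|_2=1$, so

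$$
e(\mathbf Z)\le e(\mathbf U)+\gamma\big(\lambda(\mathbf U)v+2e(\mathbf U)\big)\le\nu_{k+1}\lambda(\mathbf Z)v .
$$

This proves the claim. Finally, $\gamma=1/(8L)$ gives $\nu_{2L}\le(\exp(1/2)-1)/2<1/3$. ∎

### D.3 Remaining steps toward Theorem 4

Put $\boldsymbol\delta_t=\boldsymbol\theta_{t+1}-\boldsymbol\theta_t$, $\mathbf e_t=\widetilde{\mathbf G}_t-\nabla\mathcal L(\boldsymbol\theta_t)$ and $r^2=\sum_{t\le T}\|\boldsymbol\delta_t\|_{\mathrm F}^2$. The projection gives $\langle\widetilde{\mathbf G}_t,\boldsymbol\delta_t\rangle\le-2L_{\mathrm F}\|\boldsymbol\delta_t\|_{\mathrm F}^2$. By smoothness,

$$
\mathcal L(\boldsymbol\theta_{t+1})\le\mathcal L(\boldsymbol\theta_t)-\tfrac32L_{\mathrm F}\|\boldsymbol\delta_t\|_{\mathrm F}^2+\|\mathbf e_t\|_{\mathrm F}\|\boldsymbol\delta_t\|_{\mathrm F}.
$$

Sum over $t$, and apply Cauchy–Schwarz and Lemma 4 with $v\le r$. This gives $\frac76L_{\mathrm F}r^2\le\mathcal L(\boldsymbol\theta_1)-\mathcal L(\boldsymbol\theta^\star)$.

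The projection is nonexpansive, so $\|\mathcal G(\boldsymbol\theta_t)\|_{\mathrm F}\le2L_{\mathrm F}\|\boldsymbol\delta_t\|_{\mathrm F}+\|\mathbf e_t\|_{\mathrm F}$. Therefore

$$
\sum_{t=1}^T\|\mathcal G(\boldsymbol\theta_t)\|_{\mathrm F}^2\le\big(\tfrac73L_{\mathrm F}r\big)^2\le\tfrac{14}3L_{\mathrm F}\big(\mathcal L(\boldsymbol\theta_1)-\mathcal L(\boldsymbol\theta^\star)\big).
$$

The memory and message counts follow from Theorem 2, which applies because $\gamma^2d\ge1$. ∎
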